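# Monte Carlo certification of quantum states from a single second moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fidelity of a laboratory state to a pure target can be estimated from a number of experimental settings that does not grow with the system. The standard proof, due to da Silva, Landon-Cardinal and Poulin and to Flammia and Liu, treats the choice of settings and the shot noise with separate inequalities. A further truncation argument limits the number of shots. We show that if the data are passed through an inverse hyperbolic sine before being averaged, one second moment replaces all three steps. For completely arbitrary allocations of shots, we recover the original bound, constants included, without Hoeffding's inequality. In dimension $d$, error $\epsilon$ and failure probability $\delta$ are achieved by $\lceil4\epsilon^{-2}\ln(2/\delta)\rceil$ settings, each measured $d$ times.

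---

An experiment that prepares a many-qubit state is often judged by one number, its fidelity to the intended state. Da Silva, Landon-Cardinal and Poulin [1], and independently Flammia and Liu [2], showed how to obtain this number without reconstructing the state. A few observables are drawn at random, favoring those on which the target has a large expectation value, and only these are measured.

The error bar for this scheme is derived in stages. Chebyshev's inequality controls the random choice of observables, and Hoeffding's inequality [3] controls the shot noise once that choice is fixed. A union bound then gives Theorem 1 of Ref. [1]. To cap the number of shots, observables with small target values are discarded and the resulting bias is estimated. The division into two errors remains the standard presentation [4], and recent work optimizes how the error budget is shared between them [5].

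Much of this effort is caused by the estimate itself. It is a plain average of ratios whose denominators can be tiny, so one rare term can dominate it. The theorem asks only for *some* estimate built from the same data, and we are free to choose one that is easier to analyze.

In this Letter, we use a softened average of the kind introduced by Catoni [6]. The consequences, compared with earlier work in Table I, are as follows. *(1)* When the repetitions are chosen separately for each observable, as in the protocols of Refs. [1,2], a single second moment gives the bound, and the sum of its two terms improves to their maximum. *(2)* The worst-case number of measurements follows by substitution, with no truncation. *(3)* The most general form of the theorem follows from the same elementary lemma.

We first recall the scheme and its bound, then introduce the softened average and count measurements. The theorems are stated and proved in Appendix A, and Appendix B treats the classical cost of drawing the observables.

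| Analysis | Ingredients | Settings | Measurements (worst case) |
|---|---|---|---|
| Ref. [1] | two errors, Chebyshev, Hoeffding, truncation | $\mathcal O(1/\epsilon^2\delta)$ | $\mathcal O(d^{1+\eta})$ at fixed $\epsilon,\delta,\eta>0$ |
| Ref. [2] | the same | $\mathcal O(1/\epsilon^2\delta)$ | $\mathcal O(1/\epsilon^2\delta+dL/\epsilon^4)$ |
| Ref. [7]; Sec. 3.1 of Ref. [8] | other sampling distributions | drawn anew for each shot | $\mathcal O(dL/\epsilon^2)$ |
| This work | one second moment, Eq. (4) | $\lceil4L/\epsilon^2\rceil$ | $d\lceil4L/\epsilon^2\rceil$ |

TABLE I. Certification of a general pure state from two-outcome measurements, with $L=\ln(2/\delta)$. The worst-case entry for Ref. [2] is taken from Ref. [7]. The *expected* number of measurements in Ref. [2] has $\epsilon^2$ in place of $\epsilon^4$.

*Monte Carlo certification*—Let $\hat\rho$ be a pure target and $\hat\sigma$ an arbitrary state in dimension $d$, with fidelity $F=\operatorname{tr}\hat\rho\hat\sigma$. Fix a Hermitian operator basis with $\operatorname{tr}\hat P_i\hat P_j=d\delta_{ij}$ and $\|\hat P_i\|\le1$, and write $\rho_i=\operatorname{tr}\hat\rho\hat P_i$ and $\sigma_i=\operatorname{tr}\hat\sigma\hat P_i$. The *relevance distribution* $\Pr(i)=\rho_i^2/d$ sums to $\operatorname{tr}\hat\rho^2=1$. Under this distribution,

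$$
\Big\langle\frac{\sigma_i}{\rho_i}\Big\rangle=\sum_i\frac{\rho_i\sigma_i}{d}=F,
\qquad
\Big\langle\frac{\sigma_i^2}{\rho_i^2}\Big\rangle\le\sum_i\frac{\sigma_i^2}{d}=\operatorname{tr}\hat\sigma^2\le1. \tag{1}
$$

The experiment draws a list $I=(i_1,\dots,i_{N_1})$ of independent indices from $\Pr(i)$. It then measures each $\hat P_{i_k}$ on $N_2^{[k]}\ge1$ fresh copies of $\hat\sigma$. Given $I$, the outcomes $y_{km}$ are independent, with mean $\sigma_{i_k}$ and second moment at most 1. Define

$$
V=\frac1{N_1^2}\sum_{k=1}^{N_1}\frac1{\rho_{i_k}^2N_2^{[k]}}. \tag{2}
$$

Theorem 1 of Ref. [1] asserts that, for $\epsilon=\epsilon_1+\epsilon_2$ with $\epsilon_1,\epsilon_2>0$, these data yield an estimate $\bar F$ satisfying

$$
\Pr(|F-\bar F|\ge\epsilon)\le\frac1{N_1\epsilon_1^2}+2e^{-\epsilon_2^2/(2V)}. \tag{3}
$$

Since $V$ depends on the random list $I$, the last term needs an interpretation. In applications, $N_2^{[k]}$ is chosen from $i_k$ so that $V$ stays below a constant $v$, which then takes its place. Our Theorem 1 strengthens this form, and needs only $\langle V\rangle\le v$. In general, the $N_2^{[k]}$ may depend on all of $I$, and the argument of Ref. [1] gives Eq. (3) with the last term averaged over $I$. Our Theorem 2 proves that form.

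*Softened averages*—In place of a sum $\sum_jY_j$ we use

$$
S_\lambda=\frac1\lambda\sum_j\operatorname{arsinh}(\lambda Y_j),
$$

which barely changes the small terms and compresses the large ones. The reason for this choice is that, for all real $x$,

$$
e^{\pm\operatorname{arsinh}x}=\sqrt{1+x^2}\pm x\le1\pm x+\frac{x^2}2. \tag{4}
$$

The exponential moments that govern both tails of $S_\lambda$ are therefore controlled by the first two moments of the $Y_j$.

This is why the two errors can be merged. They are usually separated because the ratios $\sigma_i/\rho_i$ have no useful bound on their range, while Hoeffding's inequality requires one. Equation (4) requires none, and the two sources of error simply add in the second moment.

The softened average is generally biased, and $\lambda$ depends on the accuracy sought. Our bounds are on the distance to $F$, so they include this bias. In the general setting of Theorem 2 we do keep the two errors separate. The saving there is that Eq. (4) replaces Hoeffding's inequality, together with the convexity and Taylor estimates behind it.

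*Number of measurements*—Suppose every sampled observable is measured exactly $d$ times, however small its target value. The factor $\rho_i^2$ in $\Pr(i)$ cancels the factor $\rho_i^{-2}$ in Eq. (2), which gives $\langle V\rangle\le1/N_1$. Writing $\bar y_k$ for the average outcome in setting $k$, we obtain

$$
\bar F=\frac2{\epsilon N_1}\sum_{k=1}^{N_1}\operatorname{arsinh}\frac{\epsilon\,\bar y_k}{2\rho_{i_k}},
\qquad
\Pr(|F-\bar F|\ge\epsilon)\le2e^{-N_1\epsilon^2/4}. \tag{5}
$$

No observable is rejected, and the number of shots is known before any index is drawn.

*Acknowledgments*—The sampling scheme and Eq. (1) come from Refs. [1,2]. The Lemma below is Catoni's argument [6], in the explicit form also used in Refs. [9,10]. The function $\operatorname{arsinh}$ is a convenient member of his family of influence functions, and we claim no priority for the Lemma. The variance of the plain estimate, shot noise included, is studied in Ref. [11]. A variance bound followed by a median of means is a familiar method in fidelity estimation [8,12,13], and it would give the scaling of Eq. (5) with a worse constant. Our contribution is to observe that Catoni's argument yields Eq. (3) with its exact constants, merges the two errors, and removes the truncation.

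## Appendix A: Statistical bounds for the softened estimate of the fidelity

The proofs use only Eq. (1), Eq. (4) and Markov's inequality, of which Chebyshev's is a special case.

**Lemma.** *Let $Y_j$ be finitely many independent real random variables with $\sum_j\langle Y_j\rangle=\mu$ and $\sum_j\langle Y_j^2\rangle\le M$, where $M>0$. For $t>0$ and $\lambda=t/M$,*

$$
\Pr(|S_\lambda-\mu|\ge t)\le2e^{-t^2/(2M)}.
$$

*Proof.* By independence, Eq. (4) and $1+u\le e^u$,

$$
\langle e^{\pm\lambda S_\lambda}\rangle\le\prod_j\Big(1\pm\lambda\langle Y_j\rangle+\frac{\lambda^2}2\langle Y_j^2\rangle\Big)\le e^{\pm\lambda\mu+\lambda^2M/2}.
$$

Markov's inequality bounds each tail by $e^{-\lambda t+\lambda^2M/2}=e^{-t^2/(2M)}$. ∎

**Theorem 1.** *In the experiment described in the main text, suppose that*

- *each $N_2^{[k]}$ is a function of $k$ and $i_k$,*
- *$v$ is a constant with $\langle V\rangle\le v$, and $M=1/N_1+v$,*
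- *$\epsilon=\epsilon_1+\epsilon_2$ with $\epsilon_1,\epsilon_2>0$.*

*Then the data yield an estimate $\bar F$ with*

$$
\Pr(|F-\bar F|\ge\epsilon)\le\min\Big\{\frac M{\epsilon^2},\,2e^{-\epsilon^2/(2M)}\Big\}\le\max\Big\{\frac1{N_1\epsilon_1^2},\,2e^{-\epsilon_2^2/(2v)}\Big\}. \tag{6}
$$

*Proof.* The variables $Y_k=\bar y_k/(N_1\rho_{i_k})$ are independent. Given $i_k$, the average $\bar y_k$ has mean $\sigma_{i_k}$ and second moment at most $\sigma_{i_k}^2+1/N_2^{[k]}$. Hence, by Eq. (1),

$$
\sum_k\langle Y_k\rangle=F,\qquad\sum_k\langle Y_k^2\rangle\le\frac1{N_1}+\langle V\rangle\le M.
$$

The plain sum fails with probability at most $M/\epsilon^2$ by Chebyshev's inequality. The softened sum $S_{\epsilon/M}$ fails with probability at most $2e^{-\epsilon^2/(2M)}$ by the Lemma. Take for $\bar F$ the one with the smaller bound. The second inequality in Eq. (6) holds because

$$
\frac{\epsilon^2}{M}\ge\frac{\epsilon_1^2+\epsilon_2^2}{1/N_1+v}\ge\min\Big\{N_1\epsilon_1^2,\,\frac{\epsilon_2^2}{v}\Big\}.\qquad∎
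$$

For the general form of Eq. (3), we apply the Lemma to individual outcomes.

**Theorem 2.** *Let the $N_2^{[k]}$ be arbitrary positive integers depending on $I$, and let $\epsilon=\epsilon_1+\epsilon_2$ with $\epsilon_1,\epsilon_2>0$. The data yield an estimate $\bar F$ such that, outside a set of lists $I$ of probability at most $1/(N_1\epsilon_1^2)$,*

$$
\Pr\big(|F-\bar F|\ge\epsilon\;\big|\;I\big)\le2e^{-\epsilon_2^2/(2V)}.
$$

*In particular,*

$$
\Pr(|F-\bar F|\ge\epsilon)\le\frac1{N_1\epsilon_1^2}+\big\langle2e^{-\epsilon_2^2/(2V)}\big\rangle. \tag{7}
$$

*Proof.* Given $I$, the variables $Y_{km}=y_{km}/(N_1N_2^{[k]}\rho_{i_k})$ are independent. Their means sum to $F_I=N_1^{-1}\sum_k\sigma_{i_k}/\rho_{i_k}$, and their second moments sum to at most $V$. By the Lemma, $\bar F=S_{\epsilon_2/V}$ satisfies $|\bar F-F_I|<\epsilon_2$ except with conditional probability at most $2e^{-\epsilon_2^2/(2V)}$. By Eq. (1), $\langle(F_I-F)^2\rangle\le1/N_1$, so the lists with $|F_I-F|\ge\epsilon_1$ have probability at most $1/(N_1\epsilon_1^2)$. ∎

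To count measurements, let $s\le d^2$ be the number of nonzero $\rho_i$, and use the same integer $N_2\ge s/d$ for every setting. Then

$$
\langle V\rangle=\frac1{N_1}\sum_{i:\,\rho_i\ne0}\frac{\rho_i^2}d\,\frac1{\rho_i^2N_2}=\frac s{dN_1N_2}\le\frac1{N_1}.
$$

We may thus take $M=2/N_1$ in Theorem 1, and the softened sum gives Eq. (5). The choices $N_1=\lceil4\epsilon^{-2}\ln(2/\delta)\rceil$ and $N_2=d$ therefore work for every pure target.

Many targets need fewer repetitions. If all nonzero $|\rho_i|$ are at least $a$, normalization gives $s/d\le a^{-2}$. In the Pauli basis, stabilizer states have $a=1$, so one shot per setting suffices. For a uniform superposition of $q$ computational basis states, $q\rho_i$ is a real sum of terms in $\{0,\pm1,\pm\mathrm i\}$, hence an integer, and $N_2=q^2$ suffices. This covers the W and $|t_n\rangle$ states considered in Ref. [1].

The plain average cannot satisfy the bound in Eq. (5). Take a qubit target with Bloch vector $(b,0,\sqrt{1-b^2})$, where $b=1/(4N_1)$, and let $\hat\sigma$ be the $+1$ eigenstate of $\hat X$. The observable $\hat X$ is drawn at least once with probability at least $1-e^{-1/(32N_1)}$. Each such draw adds 4 to the plain average, while all other draws together subtract less than 2. The error therefore exceeds 1 with probability at least of order $1/N_1$.

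### Continuous variables

Let $\hat P_\alpha$ be the displaced parity operator of an oscillator. Its outcomes are $\pm1$, and its expectation value is $\rho_\alpha=W_{\hat\rho}(\alpha)/2$, where $W$ is the Wigner function. The overlap formula [14]

$$
\operatorname{tr}\hat\rho\hat\sigma=\frac1\pi\int_{\mathbb C}d^2\alpha\,W_{\hat\rho}(\alpha)W_{\hat\sigma}(\alpha)
$$

holds for any two states. It gives Eq. (1) with $d^{-1}\sum_i$ replaced by $(4/\pi)\int d^2\alpha$, so both theorems hold with the same proofs. The support of $W_{\hat\rho}$ can have infinite area, in which case a constant $N_2$ makes $\langle V\rangle$ infinite. Choosing $N_2^{[k]}=\lceil\rho_{\alpha_k}^{-2}\rceil$ gives $V\le1/N_1$, and Eq. (5) again applies.

## Appendix B: Drawing the observables

The classical cost of sampling is not part of Eq. (3), but it also has a short treatment. Let $\hat\rho=|\psi\rangle\langle\psi|$ be an $n$-qubit state with amplitudes $\psi_u$. Label the Pauli operators by bit strings, $\hat P_{xz}=\mathrm i^{x\cdot z}\hat X^x\hat Z^z$. Then

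$$
\rho_{xz}=\mathrm i^{x\cdot z}\sum_u(-1)^{z\cdot u}\,\psi^*_{u\oplus x}\psi_u,
\qquad
\sum_z\frac{\rho_{xz}^2}d=\sum_u|\psi_u|^2|\psi_{u\oplus x}|^2,
$$

where the second equality is Parseval's identity.

The marginal of $x$ is thus the distribution of $u\oplus u'$, for independent strings $u,u'$ drawn from $|\psi_u|^2$. Once $x$ is drawn, one fast Walsh–Hadamard transform gives $\rho_{xz}$ for all $z$, and $z$ is drawn with weight $\rho_{xz}^2$. Each observable costs $\mathcal O(n2^n)$ arithmetic operations, within the $\mathcal O(n^24^n)$ bound of Ref. [1]. This use of the transform is known [15,16], and we include it for completeness.
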